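# When Unequal-Sum Exchanges Characterize M♮-concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota and Shioura characterized M♮-concave functions by two exchange properties, one for pairs of vectors with unequal component sums and one for pairs with equal sums. We show that if the effective domain is connected by unit steps, then the second property is redundant and the first is needed only for pairs at $\ell_1$-distance at most three. For an arbitrary nonempty domain we determine all functions with the first property: they are the direct sums of an M♮-concave function and an arbitrary function supported on vectors of one component sum. We deduce that, whenever the component sum is not constant on the domain, a single exchange axiom for unequal-sum pairs characterizes M♮-concavity. In particular, the tropical incidence relations between two consecutive ranks imply the tropical Plücker relations for arbitrary nonempty supports.

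**Keywords** discrete convex analysis · exchange property · valuated matroid · local characterization

**Mathematics Subject Classification** 90C27 · 52B40 · 05B35

## 1 Introduction and Results

M♮-concave functions [13] extend valuated matroids to the integer lattice and are among the basic objects of discrete convex analysis [11]. In economics they appear as the valuations with the gross substitutes property [5]. Since they are defined by a large system of exchange inequalities, it is natural to ask which of these inequalities imply the others. This paper determines when the inequalities for pairs with equal component sums can be omitted.

Let $N=\{1,\dots,n\}$, let $\chi_i$ be the $i$-th unit vector, and put $\chi_0=\mathbf 0$. For $x\in\mathbb Z^n$ and $U\subseteq N$, we write $x(U)=\sum_{i\in U}x(i)$ and denote by $x_U$ the subvector indexed by $U$. We call $x(N)$ the *level* of $x$. The index sets of the positive and negative components of $x$ are $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$. Throughout, $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ has a nonempty effective domain $\mathrm{dom}\,f=\{x\mid f(x)>-\infty\}$, and a maximum over the empty set is $-\infty$.

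The function $f$ is *M♮-concave* if, for all $x,y\in\mathrm{dom}\,f$ and $i\in\mathrm{supp}^+(x-y)$,
$$f(x)+f(y)\le\max_{j\in\mathrm{supp}^-(x-y)\cup\{0\}}\{f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j)\}.$$
It is *M-concave* if, in addition, its domain lies in one level. The main theorem of Murota and Shioura [14, Th. 1.1] states that M♮-concavity is equivalent to the following pair of properties.

**(P1)** For all $x,y\in\mathrm{dom}\,f$ with $x(N)<y(N)$:
$$f(x)+f(y)\le\max_{j\in\mathrm{supp}^-(x-y)}\{f(x+\chi_j)+f(y-\chi_j)\}.$$

**(P2)** For all $x,y\in\mathrm{dom}\,f$ with $x(N)=y(N)$ and all $i\in\mathrm{supp}^+(x-y)$:
$$f(x)+f(y)\le\max_{j\in\mathrm{supp}^-(x-y)}\{f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j)\}.$$

They also prove that (P1) suffices if the domain is *directed*, meaning that every two of its points have a common lower bound in it, or that every two have a common upper bound in it [14, Th. 1.2]. For set functions, the survey [12] records this under the assumption that the domain contains the empty set. Directedness is restrictive: it already fails for $\{x\in\{0,1\}^n\mid r\le x(N)\le r'\}$ with $0<r<r'<n$.

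Our first result assumes only connectivity. A *unit step* is a vector $\pm\chi_m$ with $m\in N$. An *exchange step* is a vector $\chi_a-\chi_b$ with distinct $a,b\in N\cup\{0\}$. A set $S\subseteq\mathbb Z^n$ is *connected* if any two of its points are joined by a path of unit steps within $S$, and *weakly connected* if the same holds with exchange steps. We single out the following instances of (P1), which concern pairs at $\ell_1$-distance two and three. In both, $i=j$ is allowed.

**(L1)** For all $x\in\mathbb Z^n$ and $i,j\in N$:
$$f(x+\chi_i+\chi_j)+f(x)\le f(x+\chi_i)+f(x+\chi_j).$$

**(L2)** For all $x\in\mathbb Z^n$ and $i,j,k\in N$ with $k\notin\{i,j\}$:
$$f(x+\chi_i+\chi_j)+f(x+\chi_k)\le\max\{f(x+\chi_i+\chi_k)+f(x+\chi_j),\ f(x+\chi_j+\chi_k)+f(x+\chi_i)\}.$$

**Theorem 1.1** *If $\mathrm{dom}\,f$ is connected, then the following are equivalent:*

(i) *$f$ is M♮-concave;*

(ii) *$f$ satisfies* (P1)*;*

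(iii) *$f$ satisfies* (L1) *and* (L2)*.*

Earlier characterizations by (L1) and (L2) concern special domains, such as the independent sets of a matroid or an integral polymatroid; see [15, Th. 10], [14, Th. 4.4] and [12, Th. 2.5]. In Theorem 1.1 the exchange property of the domain is part of the conclusion.

Our second result applies to every domain and identifies exactly what (P2) adds to (P1). Partition $N$ into
$$A=\{m\in N\mid x,\,x+\chi_m\in\mathrm{dom}\,f\text{ for some }x\},\qquad B=N\setminus A.$$
We consider representations
$$f(x)=g(x_A)+h(x_B)\qquad(x\in\mathbb Z^n),\tag{1.1}$$
in which $g$ is M♮-concave with connected domain, and $h$ is any function whose domain lies in one level of $\mathbb Z^B$. The phrase "has the form (1.1)" includes these requirements. A real constant on the one-point set $\mathbb Z^\emptyset$ is regarded as M-concave.

**Theorem 1.2**

(i) *$f$ satisfies* (P1) *if and only if it has the form* (1.1)*. In that case, $f$ is M♮-concave if and only if $h$ is M-concave.*

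(ii) *Fix any $z\in\mathrm{dom}\,f$. Then $f$ is M♮-concave if and only if* (P1) *holds and* (P2) *holds for the pairs with $x_A=y_A=z_A$.*

(iii) *If $\mathrm{dom}\,f$ is weakly connected, then* (P1) *is equivalent to the conjunction of* (L1) *and* (L2)*.*

Part (ii) strengthens [14, Th. 1.1] without any additional hypothesis. Part (i) shows that (P1) alone also suffices when the domain is full-dimensional, because $x(B)$ is constant on the domain in (1.1). Section 5.1 describes all domains on which (P1) suffices.

The summand $h$ can itself be controlled by pairs of different levels. This leads to the following axiom, where $I(x,y)=\{0\}$ if $x\le y$, and $I(x,y)=\mathrm{supp}^+(x-y)$ otherwise.

**(Q)** For all $x,y\in\mathrm{dom}\,f$ with $x(N)<y(N)$, there exist $i\in I(x,y)$ and $j\in\mathrm{supp}^-(x-y)$ such that
$$f(x)+f(y)\le f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).$$

**Theorem 1.3** *Suppose that $\mathrm{dom}\,f$ meets at least two levels. Then $f$ is M♮-concave if and only if it satisfies* (Q)*.*

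The assumption cannot be removed, since (Q) is vacuous on a single level.

We state two consequences for set functions. Subsets are identified with their characteristic vectors, and $X-i+j$ stands for $(X\setminus\{i\})\cup\{j\}$. A *valuated matroid* is an M-concave set function.

Let $\mu$ and $\nu$ be functions with values in $\mathbb R\cup\{-\infty\}$ on the $r$-subsets and the $(r+1)$-subsets of $N$, respectively. Their *tropical incidence relations* are
$$\mu(X)+\nu(Y)\le\max_{j\in Y\setminus X}\{\mu(X-i+j)+\nu(Y+i-j)\}\qquad(i\in X\setminus Y).\tag{1.2}$$
Those with $|X\setminus Y|=1$ are the *three-term* relations.

**Corollary 1.4** *Suppose that $\mu$ and $\nu$ have nonempty domains and that one of the following holds:*

(a) *all relations* (1.2) *hold;*

(b) *the three-term relations hold, and the inclusion graph between $\mathrm{dom}\,\mu$ and $\mathrm{dom}\,\nu$ is connected.*

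*Then $\mu$ and $\nu$ are valuated matroids, and all relations* (1.2) *hold.*

Joswig, Loho, Luber and Olarte [6, Th. 10] proved case (b) for finite-valued $\mu$ and $\nu$. Fink and Moci [4, Lemma 6.5] proved case (a) when one of the two functions is already known to be a valuated matroid. The three-term relations are also studied in [16, Sec. 4], with $\nu$ a given valuated matroid, and in a positive version in [2, Sec. 6], with supports forming a flag matroid.

**Corollary 1.5** *Let $e$ be an element of a connected matroid. Let $\omega$ be real-valued on the bases and $-\infty$ elsewhere. Then $\omega$ is a valuated matroid if and only if*
$$\omega(X)+\omega(Y)\le\max_{j\in Y\setminus X}\{\omega(X-e+j)+\omega(Y+e-j)\}$$
*for all bases $X,Y$ with $|X\setminus Y|=2$ and $e\in X\setminus Y$.*

The three theorems are proved in Sections 2–4, and the corollaries in Section 5.

## 2 Proof of Theorem 1.1

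We write $S=\mathrm{dom}\,f$. A nonempty set is *M♮-convex* if its indicator function, with values $0$ and $-\infty$, is M♮-concave. The proof involves one more local property, in which $i=j$ and $k=l$ are allowed.

**(L3)** For all $x\in\mathbb Z^n$ and $i,j,k,l\in N$ with $\{i,j\}\cap\{k,l\}=\emptyset$:
$$\begin{aligned}&f(x+\chi_i+\chi_j)+f(x+\chi_k+\chi_l)\\&\quad\le\max\{f(x+\chi_i+\chi_k)+f(x+\chi_j+\chi_l),\ f(x+\chi_i+\chi_l)+f(x+\chi_j+\chi_k)\}.\end{aligned}$$

We use two known results.

**Theorem 2.1** ([14, Th. 2.1]) *The following are equivalent:*

(i) *$f$ is M♮-concave;*

(ii) *$f$ satisfies* (P1) *and* (P2)*;*

(iii) *$\mathrm{dom}\,f$ is M♮-convex and $f$ satisfies* (L1), (L2) *and* (L3)*.*

*These conditions also imply the following property.*

**(P3)** *The inequality in* (P2) *holds for all $x,y\in\mathrm{dom}\,f$ with $x(N)<y(N)$ and all $i\in\mathrm{supp}^+(x-y)$.*

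**Proposition 2.2** ([11, Secs. 4.1 and 4.7]) *A nonempty set $S\subseteq\mathbb Z^n$ is M♮-convex if and only if its lift*
$$\tilde S=\{(-x(N),x)\mid x\in S\}\subseteq\mathbb Z^{\{0\}\cup N}$$
*has the following property: for all $x,y\in\tilde S$ and $i\in\mathrm{supp}^+(x-y)$, there is $j\in\mathrm{supp}^-(x-y)$ with $x-\tilde\chi_i+\tilde\chi_j\in\tilde S$. Here $\tilde\chi_0,\dots,\tilde\chi_n$ are the unit vectors of $\mathbb Z^{\{0\}\cup N}$.*

In Theorem 1.1, the implication (i) ⇒ (ii) follows from Theorem 2.1, and (ii) ⇒ (iii) is a specialization. The main idea for (iii) ⇒ (i) is to translate a violation of (L3) along a path in the domain until it conflicts with (L2). Section 2.1 excludes in this way all violations except those in which the four points on the right-hand side lie outside $S$. Sections 2.2 and 2.3 show that this partial form of (L3) already makes $S$ M♮-convex, which excludes the remaining violations.

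### 2.1 Translating a Violation of (L3)

**Lemma 2.3** *Suppose that $f$ satisfies* (L2)*. Let $x\in\mathbb Z^n$ and $y=x+\chi_a-\chi_b$ with distinct $a,b\in N$. If $x+\chi_a\notin S$ and $x-\chi_b\notin S$, then*
$$f(x)+f(y+d)=f(y)+f(x+d)$$
*for every unit step $d$. Both sides may be $-\infty$.*

*Proof* Since $y+\chi_b=x+\chi_a$ and $y-\chi_a=x-\chi_b$, the hypothesis is unchanged when $(x,a)$ and $(y,b)$ are interchanged. It therefore suffices to prove "$\le$".

Let $d=\chi_m$. If $m=b$, then $y+d=x+\chi_a\notin S$ and the inequality is trivial. Otherwise, (L2) at $x-\chi_b$ with $(i,j,k)=(a,m,b)$ gives
$$f(y+\chi_m)+f(x)\le\max\{f(x+\chi_a)+f(x-\chi_b+\chi_m),\ f(x+\chi_m)+f(y)\},$$
and the first term of the maximum is $-\infty$.

Let $d=-\chi_m$. If $m=a$, then $y+d=x-\chi_b\notin S$. Otherwise, (L2) at $x-\chi_b-\chi_m$ with $(i,j,k)=(b,m,a)$ gives
$$f(x)+f(y-\chi_m)\le\max\{f(x+\chi_a-\chi_m)+f(x-\chi_b),\ f(y)+f(x-\chi_m)\},$$
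and again the first term is $-\infty$. □

Fix $i,j,k,l\in N$ with $\{i,j\}\cap\{k,l\}=\emptyset$. To treat repeated indices uniformly, put
$$(e_1,e_2,e_3,e_4)=(\chi_i,\chi_j,\chi_k,\chi_l),\qquad \alpha_J(x)=f\Big(x+\sum_{p\in J}e_p\Big)\quad(J\subseteq\{1,2,3,4\}).$$
We abbreviate $\alpha_{\{1,2\}}(x)$ to $\alpha_{12}$, and so on. Call $x$ *bad* if (L3) fails at $x$ for these indices, that is, if
$$\alpha_{12}+\alpha_{34}>\max\{\alpha_{13}+\alpha_{24},\ \alpha_{14}+\alpha_{23}\}.\tag{2.1}$$
In this case $\alpha_{12}$ and $\alpha_{34}$ are finite. The *middle points* of $x$ are the points $x+e_p+e_q$ with $p\in\{1,2\}$ and $q\in\{3,4\}$.

The next proof is the summation argument of [14, Sec. 3], arranged so that only one of $\alpha_1,\dots,\alpha_4$ needs to be finite. Compare also [2, Lemma 6.2].

**Lemma 2.4** *If $f$ satisfies* (L2) *and $x$ is bad, then $\alpha_J(x)=-\infty$ whenever $|J|\in\{1,3\}$.*

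*Proof* Let $p\mapsto\bar p$ interchange $1$ with $2$ and $3$ with $4$. Suppose that $F=\{p\mid\alpha_p>-\infty\}$ is nonempty. For each $p\in F$, (L2) provides $q=\sigma(p)\notin\{p,\bar p\}$ such that
$$\alpha_{q\bar q}+\alpha_p\le\alpha_{p\bar q}+\alpha_q.\tag{2.2}$$
The left-hand side is finite, so $q\in F$. The map $\sigma:F\to F$ alternates between $\{1,2\}$ and $\{3,4\}$. Hence it has a cycle of the form $(p,q)$ or $(p,q,\bar p,\bar q)$.

Sum (2.2) around this cycle and cancel the finite terms with a single index. In the first case we obtain
$$\alpha_{12}+\alpha_{34}\le\alpha_{p\bar q}+\alpha_{\bar pq},$$
and in the second case
$$2(\alpha_{12}+\alpha_{34})\le(\alpha_{p\bar q}+\alpha_{\bar pq})+(\alpha_{pq}+\alpha_{\bar p\bar q}).$$
Both contradict (2.1). This settles the case $|J|=1$.

The function $f'(y)=f(x+e_1+e_2+e_3+e_4-y)$ also satisfies (L2). Its values $\alpha'_J(\mathbf 0)$ equal $\alpha_{\{1,2,3,4\}\setminus J}(x)$, so $\mathbf 0$ is bad for $f'$. The case $|J|=1$ for $f'$ is the case $|J|=3$ for $f$. □

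**Lemma 2.5** *Suppose that $f$ satisfies* (L2) *and $S$ is connected. If $x$ is bad, then no middle point of $x$ belongs to $S$.*

*Proof* Let $\mathcal D$ be the set of bad points having a middle point in $S$.

*Claim.* If $x\in\mathcal D$ and $d$ is a unit step with $x+e_1+e_2+d\in S$, then $x+d\in\mathcal D$ and $d\ne\pm e_1$.

To prove the claim, put $u=x+e_1+e_2$, $w=x+e_3+e_4$ and $c=f(u+d)-f(u)\in\mathbb R$. A middle point $v=x+e_p+e_q$ can be written as $u+e_q-e_{\bar p}$. By Lemma 2.4, neither $u+e_q$ nor $u-e_{\bar p}$ lies in $S$. Lemma 2.3 for $u$ and $v$ therefore gives
$$f(v+d)=f(v)+c\quad\text{for every middle point }v,$$
including those outside $S$.

Now choose a middle point $v=x+e_p+e_q$ in $S$. We have $v=w+e_p-e_{\bar q}$, and Lemma 2.4 shows that $w+e_p$ and $w-e_{\bar q}$ lie outside $S$. By Lemma 2.3,
$$f(w)+f(v+d)=f(v)+f(w+d),$$
so $f(w+d)=f(w)+c$. Thus all six values in (2.1) change by $c$ when $x$ is replaced by $x+d$, and $x+d\in\mathcal D$.

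Moreover, both $u+d$ and $w+d$ lie in $S$, whereas $u-e_1$ and $w+e_1$ do not, by Lemma 2.4. Hence $d\ne\pm e_1$, and the claim is proved.

Suppose that some $x\in\mathcal D$ exists. Take a path of unit steps in $S$ from $u=x+e_1+e_2$ to $w=x+e_3+e_4$. Applying the claim at each step, we see that no step equals $\pm e_1=\pm\chi_i$. This contradicts $u(i)>w(i)$. □

**Remark 2.6** Lemma 2.4 alone would not be enough. Let $S$ consist of all 2-subsets of $\{1,\dots,5\}$ and all 3-subsets containing $5$. This set is connected, but it contains no subset of $\{1,2,3,4\}$ of size one or three. The instance of (L3) for $\{1,2\}$ and $\{3,4\}$ is obtained only after translation by $\chi_5$.

### 2.2 From Local to Global Exchange for Sets

Two points are *adjacent*, or *neighbors*, if they differ by an exchange step. Equivalently, their lifts are at $\ell_1$-distance two.

The next lemma is a discrete analogue of the Tietze–Nakajima theorem, which states that a closed, connected, locally convex set is convex. Related local criteria for matroids appear in [9], [12, Prop. 3.2] and [3, Sec. 3.2]. We include a proof of the form needed here.

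**Lemma 2.7** *A nonempty weakly connected set $S\subseteq\mathbb Z^n$ is M♮-convex if it satisfies the following condition.*

**(C)** *If distinct nonadjacent points $u,w\in S$ have a common neighbor in $S$, then they have common neighbors $v',v''\in S$, possibly equal, with $v'+v''=u+w$.*

*Proof* We work in the lift $\tilde S$, where all distances are even. In (C) we then have $\|u-w\|_1=4$. Every common neighbor of $u$ and $w$ gives equality in the triangle inequality, so it lies componentwise between $u$ and $w$. Consequently,
$$\varphi(v')+\varphi(v'')\le\varphi(u)+\varphi(w)\tag{2.3}$$
for every real-valued separable convex function $\varphi$.

Fix distinct $x,y\in\tilde S$, and let $r$ be their distance in the adjacency graph of $\tilde S$.

*Claim.* For every real-valued separable convex $\varphi$, there is a shortest path $x=x_0,x_1,\dots,x_r=y$ along which the increments $\varphi(x_s)-\varphi(x_{s-1})$ are nondecreasing.

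Among the finitely many shortest paths, choose one minimizing $\sum_s\varphi(x_s)$. For $0<s<r$, the points $x_{s-1}$ and $x_{s+1}$ are distinct and nonadjacent, so (C) provides $v'$ and $v''$. Either of these can replace $x_s$ in the path. Minimality and (2.3) give
$$2\varphi(x_s)\le\varphi(v')+\varphi(v'')\le\varphi(x_{s-1})+\varphi(x_{s+1}),$$
which proves the claim.

First take $\varphi(z)=\|z-y\|_1$. The last increment is $-2$, and no increment is smaller than $-2$. Hence all increments equal $-2$, and $\|x-y\|_1=2r$. On *every* shortest path we have $\|x_1-y\|_1\le2r-2$, and therefore
$$x_1=x-\tilde\chi_a+\tilde\chi_b\quad\text{with }a\in\mathrm{supp}^+(x-y),\ b\in\mathrm{supp}^-(x-y).$$

Next let $i\in\mathrm{supp}^+(x-y)$ and take $\varphi(z)=z(i)$. On the path provided by the claim, the increments have a negative sum, so the first one is negative. Thus $a=i$ for this path. Proposition 2.2 completes the proof. □

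### 2.3 Proof of "(iii) ⇒ (i)" in Theorem 1.1

Assume that $S$ is connected and that $f$ satisfies (L1) and (L2). We verify (C). Let $u,w\in S$ be distinct and nonadjacent, with a common neighbor $v\in S$. We may assume $u(N)\ge w(N)$. The lifts of $u$ and $w$ are at distance four, that is,
$$\|u-w\|_1+u(N)-w(N)=4.$$
There are three cases.

*Case 1: $u(N)-w(N)=2$.* Then $u=w+\chi_i+\chi_j$. By (L1), we can take $v'=w+\chi_i$ and $v''=w+\chi_j$.

*Case 2: $u(N)-w(N)=1$.* Then $u=x+\chi_i+\chi_j$ and $w=x+\chi_k$ for some $x$ and $k\notin\{i,j\}$. One of the two pairs on the right-hand side of (L2) lies in $S$, and it serves as $v',v''$.

*Case 3: $u(N)=w(N)$.* Then $u=x+\chi_i+\chi_j$ and $w=x+\chi_k+\chi_l$ with $\{i,j\}\cap\{k,l\}=\emptyset$. The lift of $v$ lies componentwise between those of $u$ and $w$, so $v$ is a middle point of $x$. By Lemma 2.5, $x$ is not bad. Hence one of the two pairs on the right-hand side of (L3) lies in $S$, and it serves as $v',v''$.

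By Lemma 2.7, $S$ is M♮-convex, so its indicator function satisfies (L3) by Theorem 2.1. For any choice of $i,j,k,l$, a bad point of $f$ would therefore have a middle point in $S$, contrary to Lemma 2.5. Thus $f$ satisfies (L3), and it is M♮-concave by Theorem 2.1. □

## 3 Proof of Theorem 1.2

A *component* of $S=\mathrm{dom}\,f$ is a maximal connected subset. For a component $K$, let $A(K)$ be the set of $m\in N$ such that $x,x+\chi_m\in K$ for some $x$.

Call components $K$ and $K'$ *parallel* if there are $t\in\mathbb Z^n$ and $c\in\mathbb R$ such that
$$K'=K+t,\qquad t(N)=0,\qquad t(m)=0\ \ (m\in A(K)),\qquad f(x+t)=f(x)+c\ \ (x\in K).$$
Parallel components have $A(K)=A(K')$, so this is an equivalence relation. We first reduce the decomposition to showing that all components are parallel.

**Lemma 3.1** *If $f$ satisfies* (L1) *and* (L2) *and all components of $S$ are parallel, then $f$ has the form* (1.1)*.*

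*Proof* Fix a component $K$. Since all components are parallel, $A(K)=A$. The coordinates in $B$ are constant on $K$, so $K=G\times\{s_0\}$ with $G\subseteq\mathbb Z^A$ connected and $s_0\in\mathbb Z^B$.

Every component is then of the form $G\times\{s\}$ with $s(B)=s_0(B)$, and there is a constant $c_s$ such that $f(\xi,s)=f(\xi,s_0)+c_s$ for all $\xi\in G$. Put $h(s)=c_s$ for the vectors $s$ that occur, and $h(s)=-\infty$ otherwise. Put $g(\xi)=f(\xi,s_0)$.

Then $f(x)=g(x_A)+h(x_B)$ and $\mathrm{dom}\,g=G$. The function $g$ inherits (L1) and (L2) from $f$, so it is M♮-concave by Theorem 1.1. □

**Lemma 3.2** *If $f$ satisfies* (P1)*, then all components of $S$ are parallel.*

*Proof* Let $K\ne K'$ be components, and let $\mathcal D$ be the set of pairs $(x,y)\in K\times K'$ minimizing $\|x-y\|_1$. Every such pair satisfies $x(N)=y(N)$. Otherwise (P1) would move the point of lower level one unit step closer to the other point, within its own component.

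*Claim.* Let $(x,y)\in\mathcal D$ and $d=\pm\chi_m$, and suppose $x+d\in S$. Then $x(m)=y(m)$ and
$$f(y+d)-f(y)=f(x+d)-f(x).$$

If $d=\chi_m$, then (P1) for $y$ and $x+\chi_m$ gives $j$ with $y(j)<(x+\chi_m)(j)$ and
$$f(y)+f(x+\chi_m)\le f(y+\chi_j)+f(x+\chi_m-\chi_j).$$
In particular $y+\chi_j\in K'$, so minimality excludes $y(j)<x(j)$. Hence $j=m$ and $x(m)=y(m)$.

If $d=-\chi_m$, then (P1) for $x-\chi_m$ and $y$ gives $j$ with $(x-\chi_m)(j)<y(j)$ and
$$f(x-\chi_m)+f(y)\le f(x-\chi_m+\chi_j)+f(y-\chi_j).$$
Now $y-\chi_j\in K'$, so minimality excludes $x(j)<y(j)$. Again $j=m$ and $x(m)=y(m)$.

In both cases $f(y)+f(x+d)\le f(y+d)+f(x)$, and in particular $y+d\in S$. Interchanging the roles of $x$ and $y$ gives the reverse inequality. This proves the claim.

Fix $(x,y)\in\mathcal D$ and put $t=y-x$. In the situation of the claim, $(x+d,y+d)$ again belongs to $\mathcal D$. Induction along paths in $K$ shows that $(x',x'+t)\in\mathcal D$ for all $x'\in K$, and that $f(x'+t)-f(x')$ is constant on $K$. Applied to these pairs, the claim gives $t(m)=0$ for $m\in A(K)$. Finally, $K+t\subseteq K'$, and $K'-t\subseteq K$ by symmetry. □

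**Lemma 3.3** *If $f$ satisfies* (L2) *and $S$ is weakly connected, then all components of $S$ are parallel.*

*Proof* By weak connectivity and transitivity, it suffices to consider components $K\ne K'$ with $x\in K$ and $x+t\in K'$ for some exchange step $t$. This is not a unit step, so $t=\chi_a-\chi_b$ with distinct $a,b\in N$.

Let $x'\in K$ satisfy $x'+t\in K'$. Each of $x'+\chi_a$ and $x'-\chi_b$ is one unit step from both $x'$ and $x'+t$. Since $K\ne K'$, it follows that
$$x'+\chi_a\notin S,\qquad x'-\chi_b\notin S.\tag{3.1}$$
By Lemma 2.3, for every unit step $d$ we have $x'+d\in S$ if and only if $x'+t+d\in S$. When both points lie in $S$, the same lemma gives
$$f(x'+t+d)-f(x'+d)=f(x'+t)-f(x').$$

Induction along paths in $K$ and in $K'$ shows that $K'=K+t$ and that $f(x'+t)-f(x')$ is constant on $K$. Thus (3.1) holds for all $x'\in K$, which gives $a,b\notin A(K)$. □

*Proof of Theorem 1.2* (i) If (P1) holds, then so do (L1) and (L2), and Lemmas 3.2 and 3.1 give (1.1). Conversely, suppose that $f$ has the form (1.1), and let $x,y\in S$ satisfy $x(N)<y(N)$. Then $x(B)=y(B)$, so $x(A)<y(A)$. Applying (P1) for $g$ to $x_A,y_A$ and adding $h(x_B)+h(y_B)$ gives (P1) for $f$.

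Suppose that $h$ is M-concave. Then $f$ is M♮-concave, since an exchange for an index $i$ can be performed within the summand containing $i$. Conversely, suppose that $f$ is M♮-concave. Then (P2) for pairs with $x_A=y_A$ gives (P2) for $h$. Since (P1) is vacuous for $h$, Theorem 2.1 shows that $h$ is M-concave.

(ii) Necessity follows from Theorem 2.1. For sufficiency, write $f$ in the form (1.1). The function $f(z_A,\cdot)$ differs from $h$ by a real constant, so the assumed instances of (P2) give (P2) for $h$. As above, $h$ is M-concave, and (i) applies.

(iii) If (L1) and (L2) hold, then Lemmas 3.3 and 3.1 give (1.1), and (P1) follows from (i). The converse is a specialization. □

## 4 Proof of Theorem 1.3

An M♮-concave function satisfies (Q) by Theorem 2.1: use (P1) when $x\le y$, and (P3) otherwise.

Conversely, assume (Q) and that $S$ meets at least two levels. Applied to $x$ and $x+\chi_i+\chi_j$, (Q) gives (L1). Applied to $x+\chi_k$ and $x+\chi_i+\chi_j$ with $k\notin\{i,j\}$, it gives (L2).

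*Claim 1.* $S$ is weakly connected.

Let $x,y\in S$ with $x(N)<y(N)$. By (Q), $y$ has a neighbor $y'=y+\chi_i-\chi_j\in S$ that is closer to $x$. If $i\ne0$, then $y'(N)=y(N)>x(N)$. If $i=0$, then $y'\ge x$, so either $y'=x$ or $y'(N)>x(N)$. By induction on $\|x-y\|_1$, the points $x$ and $y$ are joined by exchange steps in $S$. Two points of the same level are joined through any point of another level. This proves Claim 1.

By Theorem 1.2 (iii) and (i), $f$ has the form (1.1). Let $H=\mathrm{dom}\,h$.

*Claim 2.* For distinct $s,s'\in H$, there are $i\in\mathrm{supp}^+(s-s')$ and $j\in\mathrm{supp}^-(s-s')$ such that
$$h(s)+h(s')\le h(s-\chi_i+\chi_j)+h(s'+\chi_i-\chi_j).$$

Since $S$ meets two levels, the connected set $\mathrm{dom}\,g$ contains two points $\xi$ and $\xi+\chi_m$. Apply (Q) to $x=(\xi,s)$ and $y=(\xi+\chi_m,s')$. The set $\mathrm{supp}^+(x-y)=\mathrm{supp}^+(s-s')$ is nonempty, so we obtain
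$$i\in\mathrm{supp}^+(s-s'),\qquad j\in\mathrm{supp}^-(s-s')\cup\{m\}.$$
The choice $j=m$ would give $s-\chi_i\in H$, which is impossible because $H$ lies in one level. Hence $j\in B$, and the values of $g$ cancel from the inequality. This proves Claim 2.

The property in Claim 2 is the weak exchange axiom, which is known to characterize M-concavity [10]. It can also be handled directly here. Repeated use of Claim 2 shows that $H$ is weakly connected. Its instances with $\|s-s'\|_1=4$ give (L3) for $h$, and hence (C) for $H$. Thus $H$ is M♮-convex by Lemma 2.7. Since (L1) and (L2) are vacuous for $h$, Theorem 2.1 shows that $h$ is M-concave. By Theorem 1.2 (i), $f$ is M♮-concave. □

## 5 Concluding Remarks

### 5.1 The Domains on Which (P1) Suffices

The partition $N=A\cup B$ depends only on the domain. By Theorem 1.2, the domain of a function satisfying (P1) is a product $G\times H$, where $G\subseteq\mathbb Z^A$ is connected and M♮-convex, and $H\subseteq\mathbb Z^B$ lies in one level.

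**Theorem 5.1** *Let $S=G\times H$ be such a domain. Every function with domain $S$ that satisfies* (P1) *is M♮-concave if and only if $\|s-s'\|_1\le2$ for all $s,s'\in H$.*

*Proof* If the distance condition holds, the exchange in (P2) between two distinct points of $H$ merely swaps them. Every function with domain $H$ is then M-concave, and Theorem 1.2 (i) applies.

Otherwise, choose $s,s'\in H$ with $\|s-s'\|_1\ge4$. Let $h$ equal $1$ at $s$ and $s'$, $0$ on the rest of $H$, and $-\infty$ outside $H$. An exchange between $s$ and $s'$ produces two points different from both, so $h$ violates (P2). The direct sum of $h$ and the indicator function of $G$ satisfies (P1) but is not M♮-concave. □

If $G\times H$ is directed, then $H$ is a single point, because comparable vectors of the same level are equal. So a directed domain of a function satisfying (P1) is connected, and [14, Th. 1.2] is recovered.

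Two examples delimit Theorem 1.1.

- Let $G=\{0,1\}$, and let $H$ consist of the 2-subsets of a 4-set. Then $G\times H$ is M♮-convex and weakly connected. By Theorem 5.1, it carries a function satisfying (P1) that is not M♮-concave. Neither of these two properties can therefore replace connectivity.
- The indicator function of $\{0,3\}\subseteq\mathbb Z$ satisfies (L1) and (L2) but not (P1). Its domain is full-dimensional and directed, so neither of these properties can replace connectivity in the local characterization. In particular, Theorem 4.4 (i) in the working-paper version of [14] needs an additional hypothesis on the domain, and Theorem 1.1 shows that connectivity is enough.

### 5.2 Connection with M-concave Functions

Let $E$ be a finite set, and let $\omega:\mathbb Z^E\to\mathbb R\cup\{-\infty\}$ have a nonempty domain contained in one level. Call this domain *nonseparable* if there is no nonempty proper subset $U\subset E$ for which $x(U)$ is constant on it. On such a domain, the exchange axiom needs to be checked for only one element.

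**Theorem 5.2** *Suppose that $\mathrm{dom}\,\omega$ is nonseparable, and fix $e\in E$. Then $\omega$ is M-concave if and only if*
$$\omega(x)+\omega(y)\le\max_{j\in\mathrm{supp}^-(x-y)}\{\omega(x-\chi_e+\chi_j)+\omega(y+\chi_e-\chi_j)\}\tag{5.1}$$
*for all $x,y\in\mathrm{dom}\,\omega$ with $x(e)>y(e)$. If the domain is also weakly connected, it suffices to require* (5.1) *for those pairs with $\|x-y\|_1=4$.*

*Proof* Necessity follows from (P2). For sufficiency, put $N=E\setminus\{e\}$. Let $f$ be obtained from $\omega$ by deleting coordinate $e$, which on the domain is determined by the other coordinates.

Condition (5.1) is (P1) for $f$, and its instances at distance four are (L1) and (L2). Weak connectivity passes from $\mathrm{dom}\,\omega$ to $\mathrm{dom}\,f$. In either case, Theorem 1.2 shows that $f$ has the form (1.1). Since $x(B)$ is constant on the domain, nonseparability forces $B=\emptyset$. Hence $f$ is M♮-concave.

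The lift of an M♮-concave function to the hyperplane $x(e)=-x(N)$ is M-concave [13, Th. 4.2], and $\omega$ is a translate of the lift of $f$. □

*Proof of Corollary 1.5* The family of bases of a matroid is weakly connected. It is nonseparable exactly when the matroid is connected. Theorem 5.2 therefore applies. □

Corollary 1.5 is in the spirit of two classical theorems on a fixed element of a connected matroid. Lehman [8] showed that the circuits through that element determine the matroid. Bixby [1] showed that, if the matroid is not binary, some $U_{2,4}$-minor contains that element.

### 5.3 Incidence Relations and Plücker Relations

*Proof of Corollary 1.4* Let $f$ agree with $\mu$ on the $r$-subsets and with $\nu$ on the $(r+1)$-subsets, and let it be $-\infty$ elsewhere on $\mathbb Z^n$.

In case (a), (Q) follows from (1.2) when $X\not\subseteq Y$, and it holds with equality when $X\subseteq Y$. Thus $f$ is M♮-concave by Theorem 1.3. In case (b), the domain is connected, (L1) is vacuous, and the nonvacuous instances of (L2) are the three-term relations. Thus $f$ is M♮-concave by Theorem 1.1.

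In both cases, (P2) shows that $\mu$ and $\nu$ are valuated matroids, and (P3) gives all relations (1.2). □

A valuated flag matroid is usually defined by imposing both the Plücker relations and the incidence relations; see, for example, [7]. Corollary 1.4 (a) shows that, for two or more constituents of consecutive ranks with nonempty supports, the Plücker relations can be omitted from the definition.
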